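# Square-Root Approximation Thresholds for Affectance-Based Downlink Coordination with Unlimited Learning Time, Unless NP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kim et al. coordinate $N$ base stations with $M$ beams each by learning mean inter-beam affectances and then selecting a large feasible set of transmitters for each slot's beam vector. Classical hardness results do not limit such a coordinator, because it faces one network forever and can spread an exponential computation over many slots. We determine the optimal exponent of its worst-case long-run approximation ratio, given polynomial memory and polynomial time per slot, and assuming NP ⊄ P/poly. With high probability, a learning policy attains ratio $O(\sqrt{NM})$ in all but exponentially many slots. No such policy attains $(NM)^{1/2-\varepsilon}$ for $M\approx N^\mu$, $0\le\mu\le1$, even if it knows the affectances and the traffic distribution. For planar networks with ideal sector beams of equal width, the attainable ratio is $O(\sqrt N)$ for every $M$. Under the same assumption, this exponent is optimal for every fixed $M\ge2$ when link lengths and receiver orientations are unrestricted. We also show that the factor $1-e^{-1}$ stated for greedy coordination does not hold.**

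***Index Terms*—Downlink coordination, affectance, online learning, hardness of approximation, preprocessing.**

## I. Introduction

Dense millimeter-wave networks rely on directional beams for spatial reuse. Beams from nearby base stations (BSs) can still collide at a user equipment (UE), so a coordinator must decide which BSs transmit in each slot.

Kim et al. [1] summarize these collisions in an inter-BS affectance matrix (IBAM). The IBAM is fixed and is learned online, while the vector of scheduled beams changes from slot to slot. Their learning policy solves a combinatorial problem in every slot. For this problem they propose a greedy algorithm and state an approximation factor of $1-e^{-1}$. We show that this algorithm can select 3 BSs when $N-1$ are feasible. This leaves open what an efficient coordinator can achieve.

The usual reduction from maximum independent set does not answer the question. It encodes the hard instance in the interference matrix, which a learning coordinator has unlimited time to study. A long-run lower bound must encode every hard instance in the *beam vector of a single network*.

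In this paper, we prove such lower bounds and match them up to $\varepsilon$ in the exponent. All results concern the mean-affectance objective of [1]. The contributions are the following:

- We give a policy with polynomial memory and polynomial time per slot. With high probability, it is within $14\sqrt{NM}$ of optimal outside an exponentially large but finite set of slots (Theorem 1).
- Unless NP ⊆ P/poly, no policy with these resources achieves $(NM)^{1/2-\varepsilon}$ for $M\approx N^\mu$, $0\le\mu\le1$, however long it learns (Theorem 2).
- In planar networks with ideal equal-width sectors, ratio $67\sqrt N$ is attainable for all $M$. Unless NP ⊆ P/poly, ratio $N^{1/2-\varepsilon}$ is unattainable for any fixed $M\ge2$ (Theorem 3). The hard networks have exponentially spread link lengths.
- Under the same assumption, maximum independent set on induced subgraphs of a preprocessed $n$-vertex graph has approximation exponent exactly $1/2$ (Corollary 2). Without preprocessing, the exponent is 1.

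Section II reviews earlier work, and Section III gives the model. Section IV contains the policy and the lower bounds. Section V evaluates their consequences, and Section VI concludes.

## II. Related Work

Table I compares the closest guarantees with ours.

**TABLE I. Approximation ratios for selecting a feasible set.**

| Interference model | Time to study the network | Attainable | Hard to attain | Reference |
|---|---|---|---|---|
| Planar, omnidirectional, uniform power | Polynomial | $O(1)$ | – | [2] |
| Arbitrary gains | Polynomial | $N$ | $N^{1-\varepsilon}$ | [2]–[5] |
| Planar sector IBAM | Polynomial | $N$ | $N^{1-\varepsilon}$ | Cor. 1 |
| Arbitrary IBAM, $M\approx N^\mu$, $\mu\le 1$ | Unlimited | $O(\sqrt{NM})$ | $(NM)^{1/2-\varepsilon}$ | Thms. 1, 2 |
| Planar sector IBAM | Unlimited | $O(\sqrt N)$ | $N^{1/2-\varepsilon}$ | Thms. 1, 3 |

### A. SINR-Based Approaches

Goussevskaia et al. [2] gave a constant-factor algorithm for omnidirectional links in the plane. They also reduced independent set to scheduling with arbitrary gains, which gives hardness $N^{1-\varepsilon}$ by [4], [5]. Bodlaender and Halldórsson [3] refined this in terms of how far the gains are from a metric. Shah et al. [6] proved hardness of low-delay scheduling. These results do not identify the per-slot ratio available after unlimited study of a fixed network.

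### B. Preprocessing-Based Approaches

Hardness with preprocessing has been studied for codes and lattices [7]. Feige and Jozeph [8] introduced universal factor graphs for constraint satisfaction. Austrin, Brown-Cohen, and Håstad [9] showed that Chan's hardness theorem [10] holds on such graphs. Their theorem is the deep ingredient of our lower bounds.

We combine it with the consistency graph of Feige et al. [11] and with randomized products [12]. Our passage from worst-case inputs to a hard distribution is a standard minimax-type argument, as in [14]. The peeling argument in our policy is elementary and resembles the one used for universal set cover [13]. To our knowledge, the matching exponents, their dependence on $M$, and the planar construction are new.

### C. Bandit-Based Approaches

The policy in [1] follows Gai et al. [15]. Chen et al. [16] measure regret against the ratio of a given approximation oracle. We ask which ratio is possible for any efficient policy. The idea of spreading a scheduling computation over many slots appears in Tassiulas [17].

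## III. Motivation and System Model

### A. Motivation

Preprocessing changes the answer for the following reason. A standard hard instance with gap about $Q$ has about $Q$ tests. Each test has $Q$ possible answers, of which very few are accepted. An ordinary reduction creates a BS only for each accepted answer, so $N\approx Q$.

A network fixed in advance must represent all $Q^2$ answers, since the accepted ones depend on the instance. One BS can represent about $M$ answers through its beams. Hence $NM\approx Q^2$, and the gap is about $\sqrt{NM}$. Our policy shows that this loss is unavoidable.

### B. System Model

Write $[N]=\{1,\dots,N\}$, and let $\mathrm{is}(G)$ denote the independence number of a graph $G$. An IBAM has entries $a_{i,j}(k,l)\in[0,1]$ for BSs $i\ne j$ and beams $k,l\in[M]$. Given a beam vector $\mathbf m\in[M]^N$ and a set $S$ of transmitting BSs, the *load* of $i\in S$ is $\sum_{j\in S\setminus\{i\}}a_{i,j}(m_i,m_j)$. The objective in [1, Eq. (5)] is

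$$g(S,\mathbf m)=\bigl|\{i\in S:\text{the load of } i\text{ is at most }1\}\bigr|,\qquad \mathrm{OPT}(\mathbf m)=\max_S g(S,\mathbf m).\tag{1}$$

A set is *feasible* if all its loads are at most 1. Removing the overloaded BSs from any set leaves a feasible set, so $\mathrm{OPT}(\mathbf m)$ is the largest size of a feasible set.

In slot $t$, a policy sees $\mathbf m(t)$ and chooses $S_t$. For each ordered pair of distinct BSs in $S_t$, it receives a sample in $[0,1]$. The conditional mean of this sample, given the past and the current beam vector and decision, is the corresponding entry. Samples are fixed-point numbers with polynomially many bits.

*Definition 1:* Let $p$ be a polynomial. A policy is *$p$-bounded* if it keeps at most $p(NM)$ bits between slots and computes $S_t$ by a Boolean circuit of size at most $p(NM)$. The circuit reads the stored bits, $\mathbf m(t)$, and fresh random bits. The circuit and the stored bits may depend arbitrarily on the network, the traffic distribution, and all earlier slots.

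This includes every algorithm with polynomial memory and polynomial time per slot. Some memory limit is necessary, since a lookup table with $M^N$ entries solves (1) exactly.

*Definition 2:* In a *planar network*, BS $i$ lies at $s_i\in\mathbb R^2$. Its beams partition the directions into $M$ sectors of angle $\theta=2\pi/M$. Each beam has a distribution of UEs located in it. Each UE listens through a sector of angle $\theta$ that contains its serving BS and is otherwise arbitrarily oriented.

A UE $u$ is *aligned* with beam $l$ of BS $j$ if each lies in the other's sector. As in [1], side lobes are neglected. An aligned BS $j$ causes affectance

$$v_{i,j}(u)=\min\{1,\;c_{i,j,u}\,(d_{i,u}/d_{j,u})^\alpha\}\tag{2}$$

at a UE $u$ of BS $i$, where $d$ denotes distance and $\alpha>0$ is fixed.

The factor $c_{i,j,u}$ collects the power, threshold, and noise terms of [1, Eq. (3)]. We assume only that it lies in $[1/c_0,c_0]$ for a constant $c_0\ge1$. This holds for a fixed SINR threshold and a fixed ratio of macro-cell to small-cell power, whenever every signal-to-noise ratio is at least twice the threshold.

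For a random UE $u$ of beam $k$ of BS $i$, the entry $a_{i,j}(k,l)$ is $\mathbb E[v_{i,j}(u)\mid\text{aligned}]$, as in [1, Eq. (4)]. It is zero if alignment has probability zero. All our proofs also apply to the unconditional average $\mathbb E[v_{i,j}(u)\mathbf 1\{\text{aligned}\}]$.

## IV. Limits of Learning-Based Transmission Coordination

### A. Policy design

*Proposition 1:* Let $\mathcal F$ be a family of subsets of an $n$-element set that contains all singletons and is closed under taking subsets. Let $\mathcal T$ be a maximal collection of disjoint members of $\mathcal F$, each of size at least $\sqrt n$. For a nonempty set $U$, let $b$ be the largest of 1 and the numbers $|T\cap U|$, $T\in\mathcal T$. Then every $F\in\mathcal F$ with $F\subseteq U$ has $|F|\le2\sqrt n\,b$.

*Proof:* There are at most $\sqrt n$ sets in $\mathcal T$, and each contains at most $b$ elements of $F$. The remaining elements of $F$ form a member of $\mathcal F$ disjoint from all these sets. By maximality, there are fewer than $\sqrt n$ of them. ∎

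Call a pair $(i,k)$ an *item*. A *candidate* is a set of items with distinct BSs, so there are $(M+1)^N$ candidates. Fix $\eta\in(0,1)$ and put

$$K=\lceil 8N^2\ln(2N^2M^2/\eta)\rceil .$$

After $K$ samples, an entry is *frozen* at its sample mean. A candidate is *safe* if all entries between its items are frozen and all its estimated loads are at most $3/4$. Let $U(t)=\{(i,m_i(t)):i\in[N]\}$.

**Algorithm 1: Coordination with a gradually built table**

Start with an empty table and a scan over all candidates. In slot $t$, perform the first applicable step.

1. If some entry between items of $U(t)$ is not frozen, activate all BSs and record the samples. If an entry becomes frozen, empty the table and restart the scan.
2. If the scan is unfinished, activate one BS and examine the next candidate. Store it if it is safe, has at least $\sqrt{NM}$ items, and is disjoint from all stored sets.
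3. Activate the largest intersection of $U(t)$ with a stored set, or one BS if no such intersection is nonempty.

*Theorem 1:* Algorithm 1 uses memory and time per slot polynomial in $N$, $M$, and $\log(1/\eta)$. For any IBAM and any sequence of beam vectors, with probability at least $1-\eta$,

$$g(S_t,\mathbf m(t))\ge\frac{\mathrm{OPT}(\mathbf m(t))}{14\sqrt{NM}}$$

in all but at most $T_0=N^2M^2\bigl(K+(M+1)^N\bigr)$ slots. For planar networks with known beam directions, a variant gives the same statement with $67\sqrt N$ in place of $14\sqrt{NM}$.

*Proof:* The policy stores only the estimates, their counters, a table of disjoint sets, and the scan position. Each step takes polynomial time. Step 1 always samples an unfrozen entry, so it occurs at most $N^2M^2K$ times. There are at most $1+N(N-1)M^2\le N^2M^2$ scans. Hence step 3 is used in all but $T_0$ slots.

By the Hoeffding–Azuma inequality, an entry is frozen with error above $1/(4N)$ with probability at most $2e^{-K/(8N^2)}$. With probability at least $1-\eta$, this happens to no entry. Assume so from now on. Then every safe set is feasible.

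Consider a slot that uses step 3, and let $S^*$ be a largest feasible set. Its estimated loads are at most $5/4$. Keep each member independently with probability $3/10$. A kept member has expected estimated load at most $3/8$, so by Markov's inequality this load is at most $3/4$ with probability at least $1/2$. The kept members with this property form a safe set. Thus some safe $F\subseteq U(t)$ satisfies

$$|F|\ge\tfrac3{20}\,\mathrm{OPT}(\mathbf m(t)).\tag{3}$$

A completed scan produces a maximal collection as in Proposition 1, with the safe sets as $\mathcal F$ and $n=NM$. The ratio is therefore at most $\frac{40}3\sqrt{NM}$.

Now suppose that the network is planar. Divide the directions into $M$ half-open arcs of length $\theta$, and group the items by the arc containing their beam axis. Each group has exactly $N$ items.

If $a_{i,j}(k,l)>0$, some UE lies in both beams and sees both BSs within an angle $\theta$. The two beam axes then differ by at most $2\theta$. Hence groups at cyclic distance at least 3 do not interfere. Each group is within distance 2 of at most four others, so five colors suffice to make groups of equal color noninterfering.

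During the scan, build one table for each group, with size threshold $\sqrt N$. In step 3, apply Proposition 1 to every group that meets $U(t)$. The resulting safe sets have total size at least $|F|/(2\sqrt N)$. Their union over any one color is feasible, and we activate the largest such union. By (3), the ratio is at most $\frac{200}3\sqrt N$. ∎

### B. Hard traffic on a fixed network

Let $\Phi_n$ be the set of 3-CNF formulas on $n$ variables. Each is a set of clauses and can be encoded by $8n^3$ bits. The next proposition, proved in Appendix A, places all of $\Phi_n$ in one graph.

*Proposition 2:* Fix $\delta\in(0,1/2)$. For every $n$ there are positive integers $Q,R,A$, a number $Z\ge1$, and a graph $G_n$ whose vertices form $R$ rows of size $Q$, where

$$n\le Q\le n^{O(1)},\qquad RA\le Q^{1+\delta}/4 .$$

A circuit of size $n^{O(1)}$ maps each $\varphi\in\Phi_n$ to a vertex set $U_\varphi$ with at most $A$ vertices in each row, such that:

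- if $\varphi$ is satisfiable, then $\mathrm{is}(G_n[U_\varphi])\ge ZQ^{1-\delta}/4$;
- if $\varphi$ is unsatisfiable, then $\mathrm{is}(G_n[U_\varphi])\le Z$.

A gap on a fixed network yields a stationary traffic distribution that remains hard forever.

*Proposition 3:* Suppose that for every $n$ there are a network with $N,M\le n^{O(1)}$, numbers $Y'>Z'\ge1$, and a polynomial-size circuit $\varphi\mapsto\mathbf m_\varphi$ on $\Phi_n$. Suppose that $\mathrm{OPT}(\mathbf m_\varphi)\ge Y'$ for satisfiable $\varphi$ and $\mathrm{OPT}(\mathbf m_\varphi)\le Z'$ otherwise.

If NP ⊄ P/poly, then for every polynomial $p$ and infinitely many $n$ there is a distribution $\mathcal D$ with the following property. When beam vectors are drawn independently from $\mathcal D$, every $p$-bounded policy satisfies, in every slot,

$$\mathbb E\,g(S_t,\mathbf m(t))\le\frac{2Z'}{Y'}\,\mathbb E\,\mathrm{OPT}(\mathbf m(t)).$$

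*Proof:* Say that a circuit $C$ *certifies* $\varphi$ if $g(C(\mathbf m_\varphi),\mathbf m_\varphi)>Z'$. Only satisfiable formulas can be certified.

Certification can be checked by a polynomial-size circuit, even when the entries are irrational. Indeed, each load condition is a linear threshold function of at most $NM$ bits indicating the transmitting items. Every such function has an equivalent representation with integer weights of $O(NM\log(NM))$ bits [18].

Call a nonempty set $\Psi\subseteq\Phi_n$ of satisfiable formulas *hard* if every circuit of size at most $p(NM)$ certifies less than a $1/N$ fraction of it. Suppose that no hard set exists for any sufficiently large $n$. Start with all satisfiable formulas, and repeatedly choose a circuit that certifies at least a $1/N$ fraction of those remaining. After $8n^3N$ rounds none remain, because $2^{8n^3}e^{-8n^3}<1$. The disjunction of these certification tests decides satisfiability with polynomial size, contradicting NP ⊄ P/poly.

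Hence hard sets exist for infinitely many $n$. Let $\mathcal D$ be the law of $\mathbf m_\varphi$ for uniform $\varphi$ in a hard set. In slot $t$, condition on the past and on the policy's random bits, which are independent of $\mathbf m(t)$. The decision is then a fixed circuit of size at most $p(NM)$. Its reward exceeds $Z'$ with probability less than $1/N$ and never exceeds $N$. Its expected reward is therefore at most $Z'+1\le2Z'$, while the optimum is always at least $Y'$. ∎

### C. Lower bound for general affectance

*Theorem 2:* Assume NP ⊄ P/poly. Fix $\mu\in[0,1]$, $\varepsilon\in(0,1/2)$, and a polynomial $p$. For infinitely many $N$ there are an IBAM with entries in $\{0,1\}$ and $M=\max\{2,\lceil N^\mu\rceil\}$ beams, and a distribution of i.i.d. beam vectors, such that every $p$-bounded policy satisfies

$$\mathbb E\,g(S_t,\mathbf m(t))\le (NM)^{-1/2+\varepsilon}\,\mathbb E\,\mathrm{OPT}(\mathbf m(t))\qquad\text{for all }t.$$

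*Proof:* Apply Proposition 2 with $\delta=\varepsilon/2$, and put $N=\lceil Q^{(2+2\delta)/(1+\mu)}\rceil$. Then

$$N\ge Q^{1+\delta},\qquad Q^{2+2\delta}\le NM\le8Q^{2+2\delta}.\tag{4}$$

Split every row of $G_n$ into $\lceil Q/(M-1)\rceil$ blocks of at most $M-1$ vertices. Assign $A$ BSs to each block. By (4), the number of BSs used is at most

$$RA\left(\frac{2Q}M+1\right)\le\frac{Q^{2+\delta}}{2M}+\frac{Q^{1+\delta}}4\le N.$$

Each BS of a block has one beam labeled by each vertex of that block. Its other beams, of which there is at least one, are called *blocked*. Add BSs having only blocked beams until there are $N$ in total. Set an entry to 1 if either beam is blocked or the two labels are adjacent in $G_n$, and to 0 otherwise. This IBAM depends only on $n$.

A block contains at most $A$ vertices of $U_\varphi$. Assign them in order to distinct BSs of that block, and schedule the corresponding beams. Schedule a blocked beam at every other BS. This defines $\mathbf m_\varphi$ by a polynomial-size circuit.

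Every independent subset of $U_\varphi$ gives a feasible set. Conversely, a feasible set containing a blocked beam has at most two members. The labels of any other feasible set induce a graph of maximum degree at most 1, so at least half of them are independent. Hence

$$\mathrm{is}(G_n[U_\varphi])\le\mathrm{OPT}(\mathbf m_\varphi)\le2\max\{1,\mathrm{is}(G_n[U_\varphi])\}.$$

For large $n$, Proposition 3 applies with $Y'=ZQ^{1-\delta}/4$ and $Z'=2Z$. Since $\frac{1-\delta}{2+2\delta}\ge\frac12-\delta$, (4) gives

$$\frac{Y'}{2Z'}=\frac{Q^{1-\delta}}{16}\ge\frac1{16}\left(\frac{NM}8\right)^{1/2-\delta}.$$

This exceeds $(NM)^{1/2-\varepsilon}$ for large $n$. ∎

For $M=N$ the bound is $N^{1-2\varepsilon}$. In that regime, unlimited learning does not improve the exponent achieved by activating a single BS.

### D. Lower bound for planar networks

The IBAM above need not come from a planar network. The following realization result, proved in Appendix B, supplies the geometry.

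*Proposition 4:* Fix $M\ge2$, $\alpha>0$, $c_0\ge1$, and an integer $h\ge1$. Put $C=4\cdot3^\alpha c_0$. From any graph $G$ on $n_0$ vertices, one can construct in polynomial time a planar network with $N=n_0^h$ BSs and the following property. Every $U\subseteq V(G)$ determines, in polynomial time, a beam vector $\mathbf m_U$ with

$$\mathrm{is}(G[U])^h\le\mathrm{OPT}(\mathbf m_U)\le Chn_0\max\{1,\mathrm{is}(G[U])\}^h.\tag{5}$$

*Theorem 3:* Assume NP ⊄ P/poly. Fix $M\ge2$, $\alpha>0$, $c_0\ge1$, $\varepsilon\in(0,1/2)$, and a polynomial $p$. For infinitely many $N$ there are a planar network as in Definition 2 and a distribution of i.i.d. beam vectors such that every $p$-bounded policy satisfies

$$\mathbb E\,g(S_t,\mathbf m(t))\le N^{-1/2+\varepsilon}\,\mathbb E\,\mathrm{OPT}(\mathbf m(t))\qquad\text{for all }t.$$

*Proof:* Take $\delta=\varepsilon/3$ and $h=\lceil3/\varepsilon\rceil$. Apply Proposition 4 to $G_n$, which has $n_0=RQ\le Q^{2+\delta}$ vertices. Then $Q^{1-\delta}\ge n_0^{1/2-\delta}$. By (5), for large $n$ we may apply Proposition 3 with $Y'=(ZQ^{1-\delta}/4)^h$ and $Z'=Chn_0Z^h$. We obtain

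$$\frac{Y'}{2Z'}\ge\frac{N^{1/2-\delta-1/h}}{2\cdot4^hCh},$$

which exceeds $N^{1/2-\varepsilon}$ for large $n$. ∎

*Remark 1:* In Theorem 2, all samples are deterministic, so averaging plays no role. Theorem 3 does use the averaging over UEs in the IBAM. It bounds objective (1), and makes no claim about the instantaneous number of successful receptions. Its networks have exponentially spread link lengths and precisely oriented UEs, so it does not describe typical deployments.

## V. Performance Evaluation

The evaluation in this section is analytical.

### A. Deterministic case

The greedy algorithm of [1] starts from the triple with the smallest maximum load. It then adds the BS that raises the maximum load least, and stops when that load exceeds 1.

For $N\ge5$, consider the following entries $w_{i,j}=a_{i,j}(m_i,m_j)$:

$$w_{i,j}=\begin{cases}0,& i,j\le3,\\ 1,& i\ge4,\ j=1,\\ 1/N,&\text{otherwise.}\end{cases}$$

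The only triple with maximum load zero is $\{1,2,3\}$. Any added BS has load $1+2/N$, so the algorithm stops with three BSs. However, $\{2,\dots,N\}$ is feasible. The achieved fraction is thus $3/(N-1)$.

The step that fails in [1] is the last inequality of its Eq. (18). That step needs the marginal load increases of the optimal BSs to sum to at most the remaining budget. Here they sum to more than $N-3$.

Without time to study the network, no other algorithm is substantially better, even in the plane.

*Corollary 1:* Fix $M\ge2$ and $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm that receives a planar network and a beam vector always returns a feasible set within a factor $N^{1-\varepsilon}$ of optimal.

*Proof:* Apply (5) with $U=V(G)$ and $h=\lceil2/\varepsilon\rceil$. The $h$-th root of the returned size determines $\mathrm{is}(G)$ within a factor $(Chn_0)^{1/h}n_0^{1-\varepsilon}=O(n_0^{1-\varepsilon/2})$. Approximating $\mathrm{is}(G)$ within $n_0^{1-\delta}$ is NP-hard for every $\delta>0$ [5]. ∎

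With preprocessing, the threshold for ordinary conflict graphs is as follows.

*Corollary 2:* Every $n$-vertex graph $G$ has a table of $O(n\log n)$ bits from which a $2\sqrt n$-approximate maximum independent set of any $G[U]$ is found in polynomial time. Unless NP ⊆ P/poly, polynomial-size advice about $G$ and polynomial query time do not suffice to estimate $\mathrm{is}(G[U])$ within $n^{1/2-\varepsilon}$ for all $G$ and $U$, for any fixed $\varepsilon>0$.

*Proof:* The first claim is Proposition 1 applied to the independent sets. For the second, the graphs of Proposition 2 have $n_0\le Q^{2+\delta}$ vertices and gap at least $n_0^{1/2-\delta}/4$. Taking $\delta<\varepsilon$, such an estimate would decide satisfiability with polynomial-size circuits. ∎

### B. Stochastic case

Following [16], define the $\rho$-regret as

$$\sum_{t\le T}\left(\frac{\mathrm{OPT}(\mathbf m(t))}{\rho}-g(S_t,\mathbf m(t))\right).$$

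For $\rho=14\sqrt{NM}$, Theorem 1 bounds it by $NT_0$ for all $T$, with probability at least $1-\eta$. For $\rho\le(NM)^{1/2-\varepsilon}$, Theorem 2 applied with $\varepsilon/2$ gives networks on which its expectation grows linearly for every $p$-bounded policy, unless NP ⊆ P/poly.

Under that assumption, the logarithmic regret sought in [1] therefore cannot be combined with polynomial memory and polynomial time per slot. This remains so if the benchmark is weakened by any constant factor.

## VI. Conclusion and Future Work

We determined how much unlimited learning time can help an efficient affectance-based coordinator. Assuming NP ⊄ P/poly, and up to $\varepsilon$ in the exponent, the best worst-case long-run ratio is $\sqrt{NM}$ for general IBAMs with $M\approx N^\mu$, $0\le\mu\le1$. It is $\sqrt N$ for planar networks with any fixed number $M\ge2$ of ideal sectors.

Two questions remain open. One is the threshold for planar networks with bounded link-length ratio or non-negligible side lobes. The other is the best ratio for learning periods between polynomial and exponential length.

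## Appendix A: Construction of the Fixed Graph

We use the theorem of [9] that predicates supporting a pairwise independent subgroup are approximation resistant on universal factor graphs. We need it only for the Hadamard predicate of [10], which has arity $\kappa$ and $\kappa+1$ accepting inputs.

*Fact ([9], extending [10]):* Let $\kappa\ge3$ with $\kappa+1$ a power of two, and let $\xi>0$. There is a polynomial-time map from $\Phi_n$ to systems of Boolean constraints of arity $\kappa$, each accepting $\kappa+1$ patterns, with these properties:

1. The variable set and the list of variable tuples of the constraints depend only on $n$.
2. If $\varphi$ is satisfiable, some assignment satisfies at least a $1-\xi$ fraction of the constraints.
3. Otherwise, every assignment satisfies at most a $(\kappa+1)2^{-\kappa}+\xi$ fraction.

*Proof of Proposition 2:* Choose such a $\kappa$ with $2\kappa+4\le2^{\delta\kappa}$, and take $\xi=2^{-\kappa}$. The completeness is at least $1/2$, and the soundness is at most $s=(\kappa+2)2^{-\kappa}\le1/2$.

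Let $\nu$ be the number of variables, and put $B=\nu+8n^3$. Let $D$ be the least integer with $2^{\kappa D}\ge(36B)^{1/\delta}$. Define

$$Q=2^{\kappa D},\qquad R=\lceil8Bs^{-D}\rceil,\qquad A=(\kappa+1)^D,\qquad Z=2Rs^D.$$

Then $n\le Q\le n^{O(1)}$ and $Z\ge1$. Moreover,

$$RA\le9BQ\left(\frac{\kappa+1}{\kappa+2}\right)^D\le\frac{Q^{1+\delta}}4.$$

*Choice of rows.* Draw $R$ rows independently, each consisting of $D$ independent random constraint positions. For a formula $\varphi$ and an assignment $x$, let $X(\varphi,x)$ count the rows in which $x$ satisfies all $D$ constraints.

If $\varphi$ is unsatisfiable, then $X(\varphi,x)$ is dominated by a binomial variable of mean $Rs^D\ge8B$. The Chernoff bound gives $\Pr[X(\varphi,x)>Z]\le e^{-8B/3}$.

If $\varphi$ is satisfiable, take $x$ as in property 2. Then $X(\varphi,x)$ is binomial with mean at least $R2^{-D}\ge8B$, so $\Pr[X(\varphi,x)<R2^{-D-1}]\le e^{-B}$.

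There are at most $2^B$ pairs $(\varphi,x)$, and $2^Be^{-B}<1$. Hence one choice of rows avoids all these events simultaneously. Fix such a choice. It depends only on $n$.

*The graph.* The vertices of $G_n$ are the pairs $(r,y)$, where $r\in[R]$ and $y\in\{0,1\}^{\kappa D}$ gives a value to each variable occurrence in row $r$. Two distinct vertices are adjacent if some variable receives 0 at an occurrence in one and 1 at an occurrence in the other. By property 1, this graph does not depend on $\varphi$.

Let $U_\varphi$ consist of the vertices $(r,y)$ such that $y$ gives equal values to repeated variables and satisfies all $D$ constraints of row $r$. It has at most $A$ vertices in each row. A polynomial-size circuit with the rows built in computes it.

Each row is a clique. An independent subset of $U_\varphi$ therefore uses distinct rows, and its values extend to one assignment satisfying all those rows. Conversely, any assignment gives an independent set with one vertex in each row that it satisfies. Thus

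$$\mathrm{is}(G_n[U_\varphi])=\max_xX(\varphi,x).$$

This is at most $Z$ for unsatisfiable $\varphi$. For satisfiable $\varphi$, it is at least

$$R2^{-D-1}=\frac Z4(2s)^{-D}=\frac{ZQ}{4(2\kappa+4)^D}\ge\frac{ZQ^{1-\delta}}4.\qquad∎$$

## Appendix B: Realization with Sector Beams

*Proof of Proposition 4:* We first arrange the conflicts into few intervals, and then realize each interval by one UE.

*Intervals.* Identify $V(G)$ with $[n_0]$. Let $H$ be the $h$-th lexicographic power of $G$. Its vertices are the strings in $[n_0]^h$. Two strings are adjacent if their symbols at the first differing position are adjacent in $G$. The standard identity

$$\mathrm{is}(H[U^h])=\mathrm{is}(G[U])^h\tag{6}$$

follows by induction. The first symbols of an independent set are independent, and so are the suffixes following each first symbol. Conversely, products of independent sets are independent.

Number the strings $1,\dots,N$ in lexicographic order. Strings with a given prefix form an interval. The earlier neighbors of any vertex are therefore a union of at most $h(n_0-1)$ intervals. Let $\mathcal I_i$ consist of these intervals for vertex $i$, together with $[i,i]$. Then $1\le|\mathcal I_i|\le J$, where $J=hn_0$.

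*Base stations.* Choose an integer $L=N^{O(1)}$ with

$$L>2MN^2,\qquad c_0(3/L)^\alpha\le1/(2N).$$

Place BS $j$ at $s_j=(-L^j,-j)$. At every BS, beam 1 covers directions between $0$ and $\theta$, and beam 2 covers directions between $-\theta$ and $0$. The other beams are never scheduled, and their UEs are arbitrary. Put $\gamma=3^{-\alpha}/c_0$.

*UEs of beam 1.* For each interval $[e,f]\in\mathcal I_i$, put $w=f-e+1$ and give BS $i$ a UE at

$$u=(L^i/N,\ \tfrac12-e).$$

Let $\sigma=wN/L^i$ and $\psi=\arctan\sigma$. This UE listens in the directions from $\pi+\psi-\theta$ to $\pi+\psi$. The UEs of each BS are equally likely.

If $j<e$, then $s_j$ lies above $u$, so its beam 1 misses $u$. If $j\ge e$, the segment from $s_j$ to $u$ has slope

$$\sigma_j=\frac{j-e+1/2}{L^i/N+L^j}\in(0,N/L).$$

Since $N/L<\theta$, beam 1 of BS $j$ covers $u$. Since also $\psi\le N^2/L<\theta$, the UE sees $s_j$ exactly when $\sigma_j\le\sigma$. There are three cases.

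- If $e\le j\le f$, then $\sigma_j<(w-\frac12)N/L^i<\sigma$.
- If $j\ge i$, then $\sigma_j<N/L^i\le\sigma$.
- If $f<j<i$, then $\sigma_j\ge\dfrac{(w+\frac12)N}{L^i(1+N/L)}>\sigma$, because $L>2wN$.

Thus $u$ is aligned with beam 1 of exactly the BSs in $[e,f]\cup[i,N]$. In particular, it is aligned with its serving BS.

For $j\in[e,f]$ with $j<i$, the point $s_j$ is closer to $u$ than $s_i$ in both coordinates. By (2), $v_{i,j}(u)\ge\gamma$. For $j>i$, we have $d_{i,u}\le3L^i$ and $d_{j,u}\ge L^{i+1}$, so $v_{i,j}(u)\le1/(2N)$. Under either averaging convention,

$$a_{i,j}(1,1)\ \begin{cases}\ge\gamma/J,& j<i\text{ and } ij\in E(H),\\ =0,& j<i\text{ and } ij\notin E(H),\\ \le1/(2N),& j>i.\end{cases}\tag{7}$$

*UEs of beam 2.* Give each BS one UE at $(L^N,-N-1)$, with its sector centered on direction $\pi$. The segment from any BS to this point has negative slope of magnitude less than $N/L<\theta/2$. Its length lies between $L^N$ and $3L^N$. Each of these UEs is therefore aligned with beam 2 of every BS, and

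$$a_{i,j}(2,2)\ge\gamma\qquad\text{for all }i\ne j.\tag{8}$$

*Beam vectors.* Let $\mathbf m_U$ schedule beam 1 on $U^h$ and beam 2 elsewhere. By (7), an independent set of $H[U^h]$ has all loads at most $1/2$. Together with (6), this proves the lower bound in (5).

Conversely, let $S$ be feasible. By (8), it has at most $1+1/\gamma$ members outside $U^h$. By (7), each member of $S\cap U^h$ has at most $J/\gamma$ earlier neighbors in $S\cap U^h$. Greedy coloring in increasing order splits this set into at most $1+J/\gamma$ independent sets. Using (6),

$$|S|\le1+\frac1\gamma+\Bigl(1+\frac J\gamma\Bigr)\mathrm{is}(G[U])^h\le\frac{4J}\gamma\max\{1,\mathrm{is}(G[U])\}^h.$$

Since $4J/\gamma=Chn_0$, this is the upper bound in (5). All positions and slopes $\sigma$ are rational numbers with $O(N\log L)$ bits, so the construction takes polynomial time. ∎
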